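# GENERIC UNIQUENESS OF PARALIND WITH COLLINEAR LOADINGS: THREE DIFFERING MODES SUFFICE, WITH TWO EXCEPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear dependencies in the factors of a high-order tensor weaken the uniqueness conditions that rely on ranks. We consider the PARALIND model with collinear loadings, in which each rank-one term selects its loading vector in every mode from a linearly independent family. The selection pattern is unknown and the weights of the terms are generic. Suppose that any two terms differ in at least three modes. We prove that no collinear decomposition has fewer terms, and that the shortest one is unique if and only if the pattern contains neither of two explicit blocks, of nine and eight terms. No factor needs full rank, and the number of terms may be exponentially larger than every Tensor Train (TT) rank. If the pattern is also balanced and has no such block, the model is recovered in exact arithmetic from a TT in any mode order, by one geodesically convex minimization followed by eigendecompositions. We also treat balanced patterns whose terms may differ in only two modes. If every loading vector of mode $q$ is shared by at least $\mu_q$ terms and $\sum_q 1/\mu_q<1$, the model is unique among collinear decompositions in which no two terms merge. The strict inequality cannot be relaxed.

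***Index Terms***— PARALIND, Tensor Train, identifiability, sparse core, perfect codes

## 1. INTRODUCTION

The Canonical Polyadic Decomposition (CPD) [1] owes much of its use to its uniqueness. Kruskal's condition [2], its higher-order form [3] and the Lovitz–Petrov condition [4] guarantee uniqueness when the ranks of the factors are large compared with the number $R$ of terms. Under these conditions the CPD can now be computed in time polynomial in the number of entries [5]. In many applications, however, several terms share a loading vector and the factors are strongly rank deficient. This is described by the PARALIND [6] and CONFAC [7] models.

Zniyed, Miron, Boyer and Brie [8] studied PARALIND through the Tensor Train (TT) decomposition [9]. They obtained partial and full uniqueness conditions when two factors have full column rank. They regarded this restriction as the cost of an efficient algorithm, and raised the question of working with fewer full-rank factors, for a well-chosen order of the modes. For third-order tensors, sufficient conditions under linear dependencies are given in [10, 11, 12], and particular sparse $3\times3\times3$ cores are treated in [13]. The closest generic results [14, 15] concern cores with prescribed zeros and *orthogonal* factors.

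In this work, the dependencies are collinearities, the weights are generic, and the distinct loading vectors of each mode are arbitrary linearly independent vectors. We ask which patterns of collinearity identify the model.

One condition is classical. Two terms that differ in at most two modes add up to a matrix, which can be decomposed in other ways. Every uniqueness condition for the CPD therefore forces the terms to differ pairwise in at least three modes. Theorems 1 and 2 show that this condition alone gives the unique shortest collinear decomposition, with exactly two exceptions. Theorem 3 goes below it for balanced patterns, against competitors in which no two terms merge. When the vectors of each mode are used equally often, its condition is that the ranks of the factors add up to *less* than $R$. Theorem 4 shows that, for balanced patterns, recovery from the TT-cores requires no more than the condition of Theorem 2.

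Uniqueness here is among collinear decompositions with unknown pattern. Unlike [2, 3, 4, 8], we do not claim uniqueness among all CPDs.

Several tools are borrowed. Tangent space criteria for identifiability appear in [16], and codes are used to compute dimensions of secant varieties in [17]. We also use the diagonal Gram matrices of free supports [18], the Kempf–Ness theorem [19] with its normal form [20], and classical arguments on orthogonal arrays and perfect codes [21, 22]. Counting the codimension of the tensors that are sparse in two bases is also the strategy of [15].

The notations are as follows. Tensors are complex and of order $Q\ge3$. The $q$-mode product is $\bullet_q$, and $\Gamma_q(\mathcal V)=(\mathrm{unfold}_q\mathcal V)(\mathrm{unfold}_q\mathcal V)^{\mathsf H}$. A multi-index $c=(c_1,\dots,c_Q)$ has *symbols* $c_q$, and $e_c$ is the corresponding canonical tensor. Replacing $c_q$ by $i$ gives $c[q\to i]$. Distances are Hamming distances. A function of $c$ is *additive* if it has the form $\sum_q f_q(c_q)$.

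## 2. COLLINEAR PARALIND AND SPARSE CORES

### 2.1. The model

**Definition 1.** *A collinear decomposition of $\mathcal X$ is an expression*

$$\mathcal X=\mathcal T\bullet_1\tilde P_1\cdots\bullet_Q\tilde P_Q,\qquad \mathcal T=\sum_{c\in C}w_c\,e_c,\tag{1}$$

*where $\tilde P_q$ is $N_q\times R_q$ of full column rank, the pattern $C\subset[R_1]\times\dots\times[R_Q]$ uses every symbol of every mode, and the weights $w_c$ are nonzero. Its $R=|C|$ terms are the tensors $w_c\,\tilde P_1(:,c_1)\circ\dots\circ\tilde P_Q(:,c_Q)$.*

This is the PARALIND model with factors $P_q=\tilde P_q\Phi_q$, where the columns of $\Phi_q$ are canonical vectors. It is also a Tucker model with $R$ nonzero core entries. Two decompositions are the same if they have the same terms.

The elements of $C$ are called *words*, and the *distance* of $C$ is the least distance between two words. The pattern is *reduced* if its distance is at least two, so that no two terms merge into one. It is *balanced* if some strictly positive distribution on $C$ has uniform marginals in all modes. This holds, for instance, if the symbols of each mode are used equally often.

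Weights are *generic* if they avoid a proper algebraic subset that depends only on $C$. Almost all real weights, and almost all positive weights, are generic. No genericity is required of the $\tilde P_q$.

### 2.2. Changes of basis

Let $G=\prod_q GL(R_q)$ act on cores by mode products, and let $D$ be its diagonal subgroup. Its Lie algebra $\mathfrak g$ acts by $Z\cdot\mathcal T=\sum_q\mathcal T\bullet_qZ_q$. Write $\mathfrak g=\mathfrak d\oplus\mathfrak o$ for the diagonal and zero-diagonal parts. Let $L_C$ be the space of tensors supported in $C$, and put $L=L_C$.

Suppose that $C$ is reduced. The slices of $\mathcal T$ in any mode then have disjoint supports, so the mode-$q$ fibres of $\mathcal X$ span the range of $\tilde P_q$. Any other collinear decomposition thus satisfies $\tilde P_q=\tilde P'_qM_q$ and $\mathcal T'=\mathcal T\bullet_1M_1\cdots\bullet_QM_Q$, with $M_q$ of full column rank.

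If its pattern is reduced, all the $M_q$ are square. If some $M_q$ is not square, keeping $R_q$ independent rows of each $M_q$ gives $g\in G$ such that $g\mathcal T$ has fewer nonzero entries than $\mathcal T'$. It will therefore suffice to study cores $g\mathcal T$ with $g\in G$.

Given $g$, let $C'$ be the support of $g\mathcal T$, and put

$$L'=g^{-1}L_{C'},\qquad \mathfrak d'=g^{-1}\mathfrak dg,\qquad \mathfrak o'=g^{-1}\mathfrak og.$$

The space $L'$ is spanned by the competing terms, and it contains $\mathfrak d'\cdot\mathcal T$.

**Lemma 1.** *For generic weights and every $g\in G$,*

$$L+\mathfrak g\cdot\mathcal T\ \subset\ L'+\mathfrak o'\cdot\mathcal T.\tag{2}$$

*This property is inherited by $t\mathcal T$ for all $t\in D$.*

*Proof.* For each of the finitely many sets $C'$, split the variety $\{(\mathcal T,g)\in L\times G: g\mathcal T\in L_{C'}\}$ into finitely many smooth irreducible pieces. By generic smoothness [23, Cor. III.10.7], there is a nonempty Zariski open subset of $L$ over which the projection of every piece is a submersion. For $\mathcal T$ in this subset, each $v\in L$ lifts to a tangent vector $(v,gZ)$ at $(\mathcal T,g)$. Differentiating gives $v+Z\cdot\mathcal T\in L'$. Since $\mathfrak d'\cdot\mathcal T\subset L'$, (2) follows. For $t\mathcal T$, use (2) with $gt$ and apply $t$ to both sides. ∎

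### 2.3. White cores

A nonzero tensor is *white* if every $\Gamma_q$ is a multiple of the identity. Let $G_0=\prod_qSL(R_q)$. The Kempf–Ness theorem [19] states that the white tensors are those of minimal norm in their $G_0$-orbit, and that their orbits are closed.

If $v$ has reduced support, every $\Gamma_q(v)$ is diagonal. Moreover, $\mathfrak o\cdot v$ is orthogonal to $L_C$ for any reduced $C$ containing that support.

**Lemma 2.** *Let $C$ be reduced and balanced.*

*(a) Some $\mathcal S=t\mathcal T$ with $t\in D$ is white.*

*(b) If $g\mathcal S$ is white, then $g_q=\lambda_qU_qe^{H_q}$ with $\lambda_q>0$, $U_q$ unitary, $H_q$ Hermitian and $H\cdot\mathcal S=0$.*

*(c) If $g\mathcal S$ has reduced support, then $t'g\mathcal S$ is white for some $t'\in D$.*

*Proof.* (a) Minimize $\sum_c|w_c|^2e^{\ell(c)}$ over the real functions $\ell(c)=\sum_qx_q(c_q)$ with $\sum_ix_q(i)=0$ for all $q$. Each such $\ell$ has mean zero under a fixed positive distribution on $C$, so the minimum is attained. At the minimum, the slices of each mode have equal norms.

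(b) Take the polar decomposition with $H_q$ traceless. The function $\varphi(x)=\|e^{xH}\mathcal S\|^2$ has $\varphi'(0)=\varphi'(1)=0$ by whiteness. Since $\varphi''(x)=4\|H\cdot e^{xH}\mathcal S\|^2$, we get $H\cdot\mathcal S=0$.

(c) We may assume $g\in G_0$. Let $C'$ be the support of $g\mathcal S$, and let $\mathcal V=\lim t_jg\mathcal S$ have minimal norm in the closure of $(D\cap G_0)g\mathcal S$. It lies in the closed orbit $G_0\mathcal S$. Its support is reduced and its slices in each mode have equal norms, so it is white.

Let $F$ be the orthogonal complement of $\mathfrak d\cdot\mathcal V$ in $L_{C'}$. The map $(t,n)\mapsto t(\mathcal V+n)$ from $D\times F$ to $L_{C'}$ is a submersion at $(1,0)$. Hence $t_jg\mathcal S\in D(\mathcal V+n_j)$ with $n_j\in F$ and $n_j\to0$. The points $\mathcal V+n_j$ lie in the embedded manifold $G\mathcal V$, whose tangent space $\mathfrak g\cdot\mathcal V$ is orthogonal to $F$. Thus $n_j=0$ for large $j$, and $\mathcal V\in Dg\mathcal S$. ∎

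## 3. UNIQUENESS OF COLLINEAR PARALIND

### 3.1. Terms that differ in three modes

A *box* is a product $B=B_1\times\dots\times B_Q$ of nonempty sets of symbols. Mode $q$ is *active* if $n_q=|B_q|\ge2$. Put $s(B)=1+\sum_q(n_q-1)$. A distribution on $B$ is *pair-uniform* if its marginal on any two active modes is uniform.

**Definition 2.** *Let $C$ have distance at least three. The set $C\cap B$ is an exceptional block if both of the following hold.*

1. *Up to order, the active sides of $B$ have sizes $(3,3,3,3)$ and $B$ contains nine words, or they have sizes $(4,2,2,2,2)$ and $B$ contains eight words.*
2. *For every active mode $q$, no word outside $B$ has its $q$-th symbol in $B_q$.*

The first block is the ternary Hamming code of length four. In both cases $|C\cap B|\,s(B)=|B|$, so the block is *perfect* in $B$: each point of $B$ is within distance one of exactly one of its words.

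**Lemma 3.** *Let $B$ have $m\ge2$ active modes, and let $s=s(B)$.*

*(a) If $m\ge4$ and $A$ is perfect in $B$, the uniform distribution on $A$ is pair-uniform.*

*(b) Let $\pi$ be pair-uniform, with support $A$ and $|A|\le s$. Then $|A|=s$ and every function on $A$ is additive. If two elements of $A$ are at distance exactly three, the active sides have sizes $(3,3,3,3)$ or $(4,2,2,2,2)$.*

*Proof.* Only active modes are considered.

(a) Let $K$ be the symmetric operator that sums a function over balls of radius one in $B$, so that $K1_A=1$. Let $f$ be a product of mean-zero functions of the modes in a set $J$ of size one or two. Then $Kf=\theta f$ with $\theta=1-|J|+\sum_{q\notin J}(n_q-1)>0$. Therefore $\theta\langle1_A,f\rangle=\langle1,f\rangle=0$, which is the claim.

(b) Take the constant function and, for each mode, an orthonormal basis of the real mean-zero functions of that mode. These $s$ functions are orthonormal in $L^2(\pi)$. Hence $|A|=s$, they form a basis, and

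$$1+\sum_q\big(n_q1_{c_q=c'_q}-1\big)=1_{c=c'}/\pi(c)\qquad(c,c'\in A).$$

Thus $\pi$ is uniform on $A$, and $n_pn_q$ divides $s$ for $p\ne q$. For $c\ne c'$, the sizes $n_q$ of the modes where $c$ and $c'$ agree add up to $m-1$. Every mode occurs in such a sum, since every symbol is used at least twice.

A pair at distance three agrees in $m-3$ modes, so $m\ge4$ and $2(m-3)\le m-1$. If $m=4$, every $n_q$ equals 3. If $m=5$, every $n_q$ is 2 or 4, and at least two are 2. With $a\le3$ sides of size 4 we have $s=6+2a$. Divisibility by 4 makes $a$ odd, and $a=3$ would require $16\mid12$. Hence $a=1$. ∎

**Theorem 1** (Partial uniqueness). *Let $C$ have distance at least three, and let the weights be generic.*

*(i) Every collinear decomposition of $\mathcal X$ has at least $R$ terms.*

*(ii) Every collinear decomposition with $R$ terms contains each term of (1) whose word lies in no exceptional block.*

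*Proof.* We assume that Lemma 1 holds for $C$ and for its subpatterns. We also assume that, whenever $|C\cap B|>s(B)$, the weights on $C\cap B$ are not entries of a rank-one tensor on $B$. This is a generic condition, because these rank-one tensors form a variety of dimension $s(B)$.

The balls of radius one around the words are disjoint. For $Z\in\mathfrak o$, we therefore have

$$[Z\cdot\mathcal T]_{c[q\to i]}=Z_q(i,c_q)\,w_c\qquad(c\in C,\ i\ne c_q),\tag{3}$$

and all other entries of $Z\cdot\mathcal T$ vanish. So the left side of (2) equals $L\oplus\mathfrak o\cdot\mathcal T$ and has dimension $R+\dim\mathfrak o$. The right side has dimension at most $|C'|+\dim\mathfrak o$. By Section 2.2, this proves (i). It also shows that a competitor with $R$ terms has core $g\mathcal T$ for some $g\in G$.

For such a competitor, (2) is an equality and the map $(v,Z)\mapsto v+Z\cdot\mathcal T$ is injective on $L'\times\mathfrak o'$. Consequently,

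$$L'\subset L\oplus\mathfrak o\cdot\mathcal T,\qquad\text{and}\qquad Z\cdot\mathcal T\in L'\ \Longrightarrow\ Z\in\mathfrak d'\quad(Z\in\mathfrak g).\tag{4}$$

Let $u=u_1\circ\dots\circ u_Q\in L'$ be a competing term, so that $u_q$ is proportional to a column of $g_q^{-1}$. Write $u=\alpha+Z\cdot\mathcal T$ with $\alpha\in L$ and $Z\in\mathfrak o$. The support of $u$ is a box $B$, and each of its points is within distance one of $C$. Let $I$ be the set of active modes of $B$, and put $A=C\cap B$.

*Step 1: $A$ is nonempty.* Otherwise $\alpha=0$, and (4) shows that each $Z_q$ is diagonalizable. Suppose that $Z_q(i,j)\ne0$, and take a word $c$ with $c_q=j$. By (3), $c[q\to i]\in B$, whereas $c\notin B$. Thus $i\in B_q$ and $j\notin B_q$. It follows that $Z_q^2=0$. Hence $Z=0$ and $u=0$, a contradiction.

*Step 2: if $c\in A$ and $q\in I$, every word $c'$ with $c'_q=c_q$ lies in $A$.* Choose $i\in B_q\setminus\{c_q\}$. Since $c[q\to i]\in B$, (3) gives $Z_q(i,c_q)\ne0$. Then (3) gives $c'[q\to i]\in B$, and so $c'\in B$.

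*Step 3: $|I|$ is neither 2 nor 3.* Otherwise, take $c\in A$ and distinct $p,q\in I$. By Step 2, another word sharing $c_p$ or $c_q$ would be within distance two of $c$. So only $c$ uses these two symbols. Let $Z'$ be the coordinate projector on $c_p$ in mode $p$, minus the coordinate projector on $c_q$ in mode $q$. Then $Z'\cdot\mathcal T=0$, so $Z'\in\mathfrak d'$ by (4). Thus $u_p$ is an eigenvector of the projector on $c_p$. This is impossible, since the support of $u_p$ contains $c_p$ and another symbol.

*Step 4: if $|I|\ge4$, then $A$ is an exceptional block.* Suppose that $A$ is not perfect in $B$. Then some $y\in B$ is at distance exactly two from $A$, say from $c\in A$. This point is within distance one of a word $c'\notin A$. The words $c$ and $c'$ differ in at most three modes, so they agree in a mode of $I$. This contradicts Step 2.

Hence $A$ is perfect. It contains two words at distance exactly three, and its uniform distribution is pair-uniform by Lemma 3(a). For $c\in A$, $q\in I$ and $i\in B_q\setminus\{c_q\}$, (3) gives

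$$\frac{u(c)}{w_c}=Z_q(i,c_q)\,\frac{u_q(c_q)}{u_q(i)}.$$

For each $q\in I$, the ratio $u(c)/w_c$ therefore depends only on $c_q$. All pairs of symbols occur in $A$, so the ratio is constant. The weights on $A$ are then entries of a rank-one tensor, and genericity forces $|A|\le s(B)$. Lemma 3(b) and Step 2 show that $A$ is exceptional.

*Step 5: counting the terms.* Let $E$ be the union of the exceptional blocks. By the previous steps, each competing term is supported either in the ball around one word outside $E$, or in the union of the balls around the words of $E$. These regions are disjoint.

The terms of the second kind form a collinear decomposition of $\sum_{c\in E}w_ce_c$. By (i) applied to $E$, there are at least $|E|$ of them. For each $c\notin E$, the terms in its ball add up to $w_ce_c$, so there is at least one. As there are $R$ terms in all, there is exactly one, and it equals $w_ce_c$. ∎

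**Theorem 2** (Full uniqueness). *Let $C$ have distance at least three, and let the weights be generic. Then (1) is the only collinear decomposition of $\mathcal X$ with at most $R$ terms if and only if $C$ has no exceptional block.*

*Proof.* Sufficiency is Theorem 1. Conversely, let $A=C\cap B$ be exceptional. We first identify the sides of $B$ with abelian groups so that $A$ is a subgroup.

In the ternary case, the last two active symbols are Latin squares in the first two. Every Latin square of order three is affine over $\mathbb Z_3$, so a translation makes $A$ a subgroup.

In the other case, the binary parts are eight points of $\mathbb Z_2^4$ at mutual distance at least two. They form a parity class, which we may take to be the even one. Words with the same quaternary symbol have complementary binary parts. That symbol is therefore the class of the binary part modulo $1111$, and $A$ is again a subgroup.

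By Lemma 3, $\log w_c$ is additive on $A$. The weights on $A$ can thus be absorbed in the loading vectors of the active modes, which no other term uses. Now

$$1_A=\frac{|A|}{|B|}\sum_{\chi\in A^\perp}\chi,$$

where $A^\perp$ consists of the $|B|/|A|=|A|$ characters of $B$ that are trivial on $A$. Each of them is an outer product of characters of the sides, and the characters of a side form a basis. This gives a different collinear decomposition with $R$ terms. ∎

### 3.2. Terms that differ in two modes

Let $\mu_q(i)$ be the number of words with $c_q=i$, and put $\mu_q=\min_i\mu_q(i)$. Let $\delta$ be the largest integer such that

$$\delta\le\sum_q\min\big(R_q-1,\lfloor\delta/\mu_q\rfloor\big).$$

**Theorem 3** (Uniqueness by sharing). *Let $C$ be reduced and balanced, and let the weights be generic. If $\mu_q(i)>\delta$, then column $i$ of $\tilde P_q$ occurs, up to scale, in every reduced collinear decomposition of $\mathcal X$. In particular, if*

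$$\sum_{q=1}^Q\frac1{\mu_q}<1,\tag{5}$$

*then (1) is the only reduced collinear decomposition of $\mathcal X$, whatever the number of terms.*

*Proof.* Condition (5) gives $\delta=0$, so it suffices to prove the first claim. Let $\mathcal S$ be as in Lemma 2(a), and let $g\mathcal S$ have reduced support. We must show that $g_qe_i$ has a single nonzero entry whenever $\mu_q(i)>\delta$.

*Step 1: $g$ unitary.* In mode $q$, link two symbols if some row of $g_q$ is nonzero in both columns, and take the connected classes. Let $\tau_q$ be $R_q$ minus the number of classes. The space $\mathfrak b=\mathfrak d\cap\mathfrak d'$ consists of the diagonal tuples that are constant on the classes, so it has codimension $\sum_q\tau_q$ in $\mathfrak d$. Let $\Delta$ be the codimension of $L\cap L'$ in $L$.

Let $v\in L$ be orthogonal to $\mathfrak d\cdot\mathcal S$. It is then orthogonal to all of $\mathfrak g\cdot\mathcal S$. By (2), $v=v'+Z\cdot\mathcal S$ with $v'\in L'$ and $Z\in\mathfrak o'$. Since $g$ is unitary and $C'$ is reduced, $Z\cdot\mathcal S$ is orthogonal to $v'$ as well as to $v$. It therefore vanishes, and $v\in L'$. We also have $\mathfrak b\cdot\mathcal S\subset L\cap L'$. Hence

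$$\Delta\le\dim(\mathfrak d\cdot\mathcal S)-\dim(\mathfrak b\cdot\mathcal S)\le\sum_q\tau_q.\tag{6}$$

Now let $v\in L\cap L'$. Both $\Gamma_q(v)$ and $g_q\Gamma_q(v)g_q^{\mathsf H}$ are diagonal, so the slices of $v$ indexed by one class have equal norms. Fix $q$ and choose a representative in each class. If $v$ vanishes on the representative slices, then $v=0$. Therefore

$$\Delta\ \ge\sum_{i\text{ not a representative}}\mu_q(i)\ \ge\ \mu_q\tau_q.\tag{7}$$

Together with $\tau_q\le R_q-1$, (6) and (7) give $\Delta\le\delta$. A symbol whose class has another element need not be chosen as representative, so (7) gives $\mu_q(i)\le\delta$ for it. A symbol with $\mu_q(i)>\delta$ is thus alone in its class. By unitarity, $g_qe_i$ then has a single nonzero entry.

*Step 2: general $g$.* By Lemma 2(c), we may rescale the rows of the $g_q$ so that $g\mathcal S$ is white. Write $g_q=\lambda_qU_qe^{H_q}$ as in Lemma 2(b). Then $U\mathcal S$ is proportional to $g\mathcal S$, so Step 1 applies to $U$. It also applies to the unitary tuples $\exp(\sqrt{-1}\,xH)$ with $x$ real, which fix $\mathcal S$. By continuity in $x$, the vector $e_i$ is an eigenvector of $H_q$ whenever $\mu_q(i)>\delta$. Hence $g_qe_i$ is proportional to $U_qe_i$. ∎

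## 4. ESTIMATION FROM THE TT-CORES

Let $\mathcal X$ be given as a TT, with its modes in any order. A $q$-mode product changes only the $q$-th core. The product of one unfolding with the adjoint of another in the same mode is computed in one pass over the cores [9]. Apart from the minimization in step 1, the scheme below uses only these operations and eigendecompositions, and it never increases the TT-ranks.

1. **Whitening.** Compress each mode onto the span of its fibres. Find $W\in G_0$ that minimizes $\|W\mathcal X\|$, and put $\mathcal Y=W\mathcal X$. Start with the trivial orthogonal splitting of each $\mathbb C^{R_q}$.

2. **Pair round.** In every mode, multiply each subspace of the current splitting by an independent Gaussian scalar. This turns $\mathcal Y$ into a tensor $\mathcal V$. For each $p\ne q$, draw a Gaussian Hermitian matrix $M$ and form
$$\mathrm{unfold}_q(\mathcal V\bullet_pM)\,(\mathrm{unfold}_q\mathcal V)^{\mathsf H}.$$
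Split each subspace of mode $q$ into the eigenspaces of the compression of this matrix. Repeat until a round produces no split.

3. **Triple round.** If all subspaces are lines, stop. Otherwise, for all distinct $p,p',q$, split in the same way using
$$\mathrm{unfold}_q(\mathcal Y\bullet_pM\bullet_{p'}M')\,(\mathrm{unfold}_q\mathcal Y)^{\mathsf H},$$
with independent Gaussian Hermitian $M$ and $M'$. Return to step 2.

The minimization in step 1 is geodesically convex. It is the problem addressed by the alternating normalization of [20], which also acts on one core at a time.

**Theorem 4** (Recovery). *Let $C$ be balanced, of distance at least three, and without exceptional block. For almost all weights, real or complex, the minimum in step 1 is attained. In exact arithmetic and with probability one, the scheme then stops after at most $2\sum_qR_q$ rounds. The final lines of mode $q$ are spanned by the columns of $W_q\tilde P_q$.*

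*Proof.* After compression, $\mathcal X$ lies in the $G$-orbit of the white core $\mathcal S$. The minimum is therefore attained, and $\mathcal Y=g\mathcal S$ is white. In Lemma 2(b), the equation $H\cdot\mathcal S=0$ and (3) force $H$ to be diagonal. Hence the columns of $W_q\tilde P_q$ are orthogonal. In these bases, suitably normalized, $\mathcal Y$ is a multiple of $\mathcal S$. We work in these bases and put $\pi(c)=|\mathcal S_c|^2/\|\mathcal S\|^2$.

Let $a$ be the dimension of the space of real additive functions on $C$. The positive distributions with uniform marginals form an open subset of an affine space of dimension $R-a$, whose direction is orthogonal to that space. If $f$ is not additive, those giving $f$ mean zero form a set of dimension at most $R-a-1$. Moreover, $\log|w|^2-\log\pi$ is additive. For almost all weights, it follows that

$$f:C\to\{0,1,-1\}\ \text{ and }\ \textstyle\sum_c\pi(c)f(c)=0\quad\Longrightarrow\quad f\text{ is additive}.\tag{8}$$

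Suppose that the current subspaces are spanned by classes of symbols, as they are initially. Since $C$ has distance at least three, the matrices of step 2 are diagonal, with entries $\sum_{c:\,c_q=i}|\mathcal V_c|^2M(c_p,c_p)$. Pair rounds thus preserve this property.

Call *cell* a product of classes that contains a word. Let $1_{q,i}$ be the indicator of $c_q=i$. Distinct cells receive distinct monomials in the random scalars. When a pair round produces no split, we therefore have, with probability one, that

$$f=1_B\,(1_{q,i}-1_{q,j})\,1_{p,l}\tag{9}$$

has mean zero under $\pi$. This holds for every cell $B$, all $i,j\in B_q$, all $p\ne q$ and all $l$. No cell has exactly one active mode, since it would contain two adjacent words. On each cell, the conditional distribution is pair-uniform. We draw two consequences.

*Every function on $C\cap B$ is additive.* By (8), the functions (9) are additive. So the additive functions on $C\cap B$ are stable under multiplication by each $1_{q,i}-1_{q,j}$. These differences separate points, which proves the claim. In particular, $|C\cap B|\le s(B)$.

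*Each class $b$ with $|b|\ge2$ is a side of only one cell.* Let $F$ be the span of the functions $1_B(1_{q,i}-1_{q,j})$ with $i,j\in B_q$. Summing (9) over $l$ shows that they are additive. By pair-uniformity, $\dim F=\sum_b\nu_b(|b|-1)$, where $\nu_b\ge1$ counts the cells with side $b$.

Let $F_0\subset F$ be the span of the differences $1_{q,i}-1_{q,j}$ within classes. Every additive function is the sum of an element of $F_0$ and a function constant on cells. As $F$ is $\pi$-orthogonal to the latter, $F=F_0$. Thus $\dim F\le\sum_b(|b|-1)$, and $\nu_b=1$ whenever $|b|\ge2$.

Now let $B$ be a cell with active modes. If two of its words were at distance three, Lemma 3(b) and these two facts would make it an exceptional block. Its words are therefore at mutual distance at least four. Only these words use the active sides of $B$, so the compressions in step 3 are diagonal too.

If the triple round splits no side of $B$, then with probability one the marginals of $\pi$ on any three active modes of $B$ are uniform. A product of nonzero mean-zero functions of two active modes is then nonzero on $C\cap B$ and orthogonal to all additive functions. This contradicts the first fact. Hence every triple round produces a split. At most $\sum_q(R_q-1)$ splits can occur, which gives the bound. ∎

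Undoing the whitening and the compression gives the $\tilde P_q$. Their left inverses turn the train of $\mathcal X$ into a train of $\mathcal T$. The words and weights are then listed by extending the prefixes that index a nonzero subtensor, of which there are at most $QR$.

## 5. DISCUSSION

### 5.1. Beyond rank conditions

Let $C$ be the binary Hamming code of length $Q=2^k-1\ge7$. Then $R=2^Q/(Q+1)$, and every factor $P_q$ has rank two and Kruskal rank one. Every unfolding has rank at most $2^{(Q-1)/2}<R$. No ordering or grouping of the modes therefore produces the two full-rank factors needed in [8]. The pattern is balanced and its symbols are binary, so Theorems 2 and 4 apply.

When the symbols of each mode are used equally often, (5) reads

$$\sum_q\mathrm{rank}\,P_q<R.$$

The Lovitz–Petrov condition requires the same sum to be at least $2R+Q-1$. Extensive sharing of loading vectors is thus a source of identifiability in its own right.

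### 5.2. Sharpness

Equality cannot be allowed in (5). Let $C$ consist of the zero-sum words of $\mathbb Z_3^3$, or of $\mathbb Z_2^4$. In both cases $\sum_q1/\mu_q=1$. Every character of $C$ either depends on one symbol or is invariant under adding the all-ones word. Expanding $\log w$ in characters, we can therefore scale any weights into invariant ones. The Fourier transform of an invariant core is again supported in $C$, which gives a second reduced decomposition. Thus Theorem 3 holds for every Latin square of order at least four, and its conclusion fails at order three.

Genericity cannot be dropped either. With unit weights on a self-dual binary code, the Fourier transform gives a second decomposition with the same pattern, however large the distance.

### 5.3. Perspectives

1. We do not know whether generic weights on a pattern of sufficiently large distance give uniqueness among all CPDs. Interaction matrices other than selection matrices are not covered.

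2. Theorems 1 and 2 do not assume balance, whereas Theorems 3 and 4 use it to reach a white core. We leave open whether it can be removed from them.

3. Theorem 4 assumes an exact minimizer and exact eigenspaces. Bounds on precision and on the effect of noise remain to be established. They would be needed to estimate probability mass functions from samples, an application proposed in [8].

## 6. CONCLUSION

For collinear loadings with generic weights, we have determined all the patterns of distance at least three whose shortest collinear decomposition is unique. The only obstructions are two small perfect codes. The balanced patterns among them are recovered from a train in any order, with no full-rank factor. For balanced patterns of distance two, a sharp sharing inequality gives uniqueness among reduced collinear decompositions.
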